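# EMPIRICAL LIKELIHOOD CONFIDENCE REGIONS FOR A DECONVOLVED DENSITY: HOW MANY POINTS CAN BE COVERED?

Claude

*Autonomous unpublished manuscript*

SUMMARY

We study the joint empirical likelihood region for the values of a density at $k$ fixed points in the errors-in-variables model. The bandwidth is nonrandom, and the kernel is band-limited, has even order $r$, and has a Fourier transform that vanishes like a power at the ends of its support. For normal errors, the number of points at which a shrinking region can have the nominal asymptotic coverage, for all densities with $r$ bounded continuous derivatives, turns out to be limited. Such coverage is possible at almost every set of $r$ points and at no set of $r+1$ points. At equally spaced points it is possible exactly when $k\le\lceil 2r/3\rceil$. For $k>r$, no data-dependent bias correction gives locally uniform coverage. For general super smooth errors of order $\beta>1$, under a tail condition, we find the amount of undersmoothing required at almost all sample sizes. If the power at the ends is at least $r$, a small ridge removes the restriction on $k$.

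Keywords and phrases: Confidence region; Empirical likelihood; Deconvolution; Super smooth error; Undersmoothing.

AMS Classification: 62G07, 62G15, 62G20

## 1 Introduction

Let $Y_1,\ldots,Y_n$ be a sample from the model

$$Y=X+u, \tag{1.1}$$

where $X$ has an unknown density $f_X$, and the error $u$ is independent of $X$ with known characteristic function $\phi_u$. For a kernel $K$ with Fourier transform $\phi_K$ and a bandwidth $h$, the deconvolution estimator $\hat f_n(x)$ is the average of

$$H_{ni}(x)=\frac1{2\pi}\int e^{-it(x-Y_i)}\frac{\phi_K(th)}{\phi_u(t)}\,dt,\qquad i=1,\ldots,n. \tag{1.2}$$

Carroll and Hall (1988) and Fan (1991b) found its rates of convergence, and Fan (1991a) proved its asymptotic normality. Following the work of Chen (1996) on direct observations, Song (2011) applied empirical likelihood to the variables (1.2). Write $\delta_n$ for their variance and $r$ for the order of $K$. For super smooth errors, Song uses two conditions on the bandwidth: $\delta_n/n\to0$, which makes the interval shrink, and $nh^{2r}/\delta_n\to0$, which makes the bias negligible. The two are compatible.

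One attraction of empirical likelihood is that, for a vector parameter, it lets the data choose the shape of the region (Owen, 1990). It is therefore natural to apply Song's construction to $(f_X(x_1),\ldots,f_X(x_k))$. We ask for how many points it still gives a valid shrinking region.

The available results for several points do not answer this question. Van Es and Uh (2005) showed that, for normal and similar errors, the noise in $\hat f_n$ is to first order a single sinusoid. Van Es and Gugushvili (2008) deduced a Rayleigh limit for the supremum distance. Confidence bands have been constructed by Bissantz et al. (2007) for ordinary smooth errors, and by Lounici and Nickl (2011) and Kato and Sasaki (2018) in settings that include super smooth errors. None of these procedures inverts the covariance matrix of the estimates. Joint empirical likelihood does so implicitly. Since this matrix has rank at most two to first order, the answer depends on terms that the first-order theory discards. We know of no earlier study of their effect on coverage.

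We determine the orders of all the eigenvalues, apart from resonant bandwidths, and obtain an exact count. Suppose that the errors are normal and that $\phi_K$ vanishes like a power at the ends of its support. Then a kernel of order $r$ can cover almost every set of $r$ points, and no set of $r+1$ points, for all densities with $r$ bounded continuous derivatives. For equally spaced points the limit is $\lceil2r/3\rceil$. In Song's normal-error simulation $\phi_K(t)=(1-t^2)_+^3$ and $r=2$, so any two points can be covered and no three can.

The reason can be seen heuristically in this example. For bounded $z=x-Y_i$, the variable (1.2) is nearly proportional to $e^{-2h^2z^2}\cos(\omega'z)$, where $\omega'=1/h-4h$. At three points with spacing $d$, the contrast $(1,-2\cos\omega'd,1)$ annihilates the sinusoid. Its standard error is only of order $h^2\sqrt{\delta_n/n}$, while its bias is still of order $h^2$. The bias therefore dominates whenever the region shrinks.

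The expansion behind this argument is related to the flat limit of kernel matrices; see Barthelmé and Usevich (2021). Here a fast oscillation multiplies the flat kernel. It groups the eigenvalues in pairs and creates resonances between the bandwidth and the points.

Section 2 treats general super smooth errors, with the bias removed either by undersmoothing or by estimation. Section 3 analyses the resonances for normal errors, and Section 4 gives a modified region that works for every $k$. All proofs are in Section 5.

We write $c,C$ for positive constants that may change from line to line, $a\asymp b$ for $cb\le a\le Cb$, and "$\Longrightarrow_d$" for convergence in distribution. The level $\alpha\in(0,1)$ and the points $x_1<\cdots<x_k$ are fixed, and $m=\lfloor(k-1)/2\rfloor$.

## 2 Joint Empirical Likelihood Confidence Region

Let $\mathbf H_i=(H_{ni}(x_1),\ldots,H_{ni}(x_k))^\top$. Denote its mean by $\mathbf f_h$, its covariance matrix by $\Sigma_n$ and its sample mean by $\hat{\mathbf f}$. Put $\delta_n=\mathrm{Var}\,H_{n1}(x_1)$ and $\mathbf f=(f_X(x_1),\ldots,f_X(x_k))^\top$. The log empirical likelihood ratio is

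$$l(\theta)=-2\sup\Big\{\sum_{i=1}^n\log(nw_i):\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_i\mathbf H_i=\theta\Big\}.$$

The region and its coverage probability are

$$\mathcal R_n=\{\theta:\ l(\theta)\le\chi_k^2(1-\alpha)\},\qquad \mathcal C_n=P(\mathbf f\in\mathcal R_n),$$

where $\chi^2_k(1-\alpha)$ is the $1-\alpha$ quantile of $\chi_k^2$. We use the following assumptions, in which $r\ge2$ is an even integer.

(A1). $\phi_u$ is real and has no zeros, and $\phi_u(t)\asymp t^{\beta_0}\exp(-t^\beta/\gamma)$ as $t\to\infty$, with $\beta>1$, $\gamma>0$ and $\beta_0$ real.

(A2). $\phi_K$ is even and vanishes outside $[-1,1]$, and $\phi_K(t)\asymp(1-t)^a$ on $[0,1)$ for some $a\ge0$.

(A3). $\int(1+|z|^r)|K(z)|dz<\infty$, $\int K=1$, $\int z^jK(z)dz=0$ for $0<j<r$, and $\kappa=\int z^rK(z)dz\ne0$.

(A4). $f_X$ has bounded continuous derivatives of orders $0,\ldots,r$.

(A5). One of the following holds.

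- (a) $E|Y|^{2m}<\infty$. In this case we put $\tau=\infty$.
- (b) For some $\tau>0$ that is not an even integer, $P(|Y|>y)\le Cy^{-\tau}$ and $f_Y(y)\ge cy^{-1-\tau}$ for all large $y$, where $f_Y$ is the density of $Y$.

(A6). The bandwidth is nonrandom, $h\to0$ and $\delta_n/n\to0$.

Assumption (A1) is Song's (S1)-(S2) with $\beta>1$, and (A6) corresponds to Song's (S6). Assumption (A2) is a version of the edge condition of van Es and Uh (2005). The kernels with $\phi_K(t)=(1-t^r)_+^a$, for integers $a>r$, satisfy (A2) and (A3). The order of $\delta_n$ does not depend on $f_X$ (see Section 5), so (A6) restricts only the bandwidth. Under (A3) and (A4), Taylor's formula gives

$$\mathbf f_h-\mathbf f=\frac{\kappa}{r!}h^r\{b+o(1)\},\qquad b=(f_X^{(r)}(x_1),\ldots,f_X^{(r)}(x_k))^\top. \tag{2.1}$$

### 2.1 Shape of the Region

Let $\lambda_1\ge\cdots\ge\lambda_k$ be the eigenvalues of $\Sigma_n$, and define

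$$\nu_l=l+\min(l,\tau/2),\qquad l=0,1,\ldots,m.$$

**Theorem 1.** *Suppose (A1) and (A2) hold and $h\to0$ is nonrandom.*

*(i) The diameter of $\mathcal R_n$ tends to zero in probability if and only if (A6) holds. In that case $l(\mathbf f_h)\Longrightarrow_d\chi_k^2$. Moreover, for each $\eta\in(0,1)$, with probability tending to one $\mathcal R_n$ lies between the two ellipsoids*

$$\{\theta:\ n(\theta-\hat{\mathbf f})^\top\Sigma_n^{-1}(\theta-\hat{\mathbf f})\le(1\pm\eta)\chi_k^2(1-\alpha)\}.$$

*(ii) If (A5) also holds, then for all small $h$*

$$\lambda_j\le C\delta_nh^{2(\beta-1)\nu_l},\qquad l=\lfloor(j-1)/2\rfloor,\quad j=1,\ldots,k.$$

*For each $\eta>0$ the reverse inequalities hold, with a constant depending on $\eta$, for all large $1/h$ outside a set of upper density less than $\eta$.*

Wilks' theorem for the smoothed density thus holds with all $k$ degrees of freedom, despite the degeneracy. The region, however, is very thin. For normal errors, light tails and nonresonant bandwidths, each successive pair of its axes is shorter than the previous pair by a factor of order $h^2$.

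### 2.2 Undersmoothing

We say that $\mathcal C_n\to\mathcal C$ *for almost all $n$* if

$$\frac1{\log N}\sum_{n\le N}\frac{|\mathcal C_n-\mathcal C|}{n}\to0.$$

This is convergence along a set of sample sizes of logarithmic density one. For $k$ points, the quantity that replaces $nh^{2r}/\delta_n$ is

$$\Lambda_n=\frac{n\,h^{2r-2(\beta-1)\nu_m}}{\delta_n}.$$

**Theorem 2.** *Suppose (A1)-(A6) hold.*

*(i) If $\Lambda_n\to0$, then $\mathcal C_n\to1-\alpha$ for almost all $n$.*

*(ii) If $\Lambda_n\to\infty$ and $f_X^{(r)}(x_{m+1})\ne0$, then $\mathcal C_n\to0$ for almost all $n$.*

*A bandwidth satisfying both (A6) and $\Lambda_n\to0$ exists if*

$$(\beta-1)\nu_m<r. \tag{2.2}$$

*If (2.2) fails, then (A6) forces $\Lambda_n\to\infty$.*

For normal errors and $E|X|^{2m}<\infty$, condition (2.2) says that $k\le r$. In particular, take a second order kernel, a latent variable with finite variance, and three points with $f_X''(x_2)\neq0$. Then every bandwidth satisfying (A6) gives coverage tending to zero for almost all $n$.

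Heavy tails help. For normal errors and Cauchy $X$ we have $\tau=1$, and (2.2) becomes $k\le2r$.

### 2.3 Explicit Bias Correction

Song also suggests shifting the interval by an estimate of the bias. When (2.2) fails, the region is thinner than the accuracy with which $\mathbf f$ can be estimated, and no shift repairs it uniformly. Let $\mathcal F_\eta$ be the set of densities $f$ with $\max_{0\le l\le r}\|f^{(l)}-f_X^{(l)}\|_\infty\le\eta$.

**Theorem 3.** *Suppose (A1), (A2) and (A4)-(A6) hold and (2.2) fails. Then for any statistics $\hat b_n\in\mathbb R^k$ and any $\eta>0$,*

$$\inf_{f\in\mathcal F_\eta}P_f\{(f(x_1),\ldots,f(x_k))^\top\in\mathcal R_n-\hat b_n\}\to0 .$$

The convergence here is along all sample sizes. Since (A3) is not assumed, the conclusion also applies to the sinc kernel and to flat-top kernels satisfying (A2). Raising the order of the kernel does not give uniform coverage unless more smoothness is assumed.

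## 3 Normal Errors and All Sample Sizes

Theorem 2 leaves out the sample sizes at which the frequency $1/h$ resonates with the points. These cannot be avoided by choosing a very different bandwidth. For standard normal errors, Song's two conditions together force $1/h=\sqrt{\log n}+o(1)$, so $1/h$ passes close to every large frequency as $n$ grows.

Call $(x_1,\ldots,x_k)$ *coverable* if some bandwidth sequence satisfying (A6) gives $\mathcal C_n\to1-\alpha$, along all sample sizes, for every $f_X$ satisfying (A4). The bandwidth may depend on the points and on the kernel, but not on $f_X$.

**Theorem 4.** *Let $u$ be standard normal, and suppose (A2) and (A3) hold.*

*(i) If $k>r$, no set of $k$ points is coverable.*

*(ii) If $k\le r$, Lebesgue almost every set of $k$ points is coverable.*

*(iii) A set of $k$ equally spaced points is coverable if and only if $k\le\lceil2r/3\rceil$.*

*In the negative cases of (i) and (iii), there is a normal density $f_X$ such that $\liminf\mathcal C_n=0$ for every bandwidth satisfying (A6).*

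For $r=2$ this classifies all sets of points. For larger $r$ we do not describe the exceptional null set in (ii) completely; part (iii) shows that it is not empty.

## 4 A Ridged Confidence Region

The restriction arises because $\phi_K(th)/\phi_u(t)$ concentrates in a frequency band of width $h^{\beta-1}$. It disappears if this band is widened to a fixed length. Define

$$\tilde H_{ni}(x)=\frac1{2\pi}\int e^{-it(x-Y_i)}\frac{\phi_K(th)}{\phi_u(\min\{|t|,\,h^{-1}-1\})}\,dt .$$

Keeping the denominator away from zero is the ridge idea of Hall and Meister (2007). We use it only on the last unit of frequencies. Let $\tilde\Sigma_n$, $\tilde\delta_n$ and $\tilde{\mathcal R}_n$ be defined as before, with $\tilde H_{ni}$ in place of $H_{ni}$.

**Theorem 5.** *Suppose (A1)-(A4) hold with $a\ge r$, and $h\to0$ is nonrandom. For any fixed $k$ and any distinct points, all eigenvalues of $\tilde\Sigma_n$ are of exact order $\tilde\delta_n$. If $nh^{2r}/\tilde\delta_n\to0$, then $P(\mathbf f\in\tilde{\mathcal R}_n)\to1-\alpha$. Given any $L_n\to\infty$, such a bandwidth can be chosen so that $\tilde{\mathcal R}_n$ has diameter $O_p(L_n(\log n)^{-r/\beta})$.*

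Song's undersmoothing condition therefore suffices for the ridged region, whatever the number of points. Its diameter exceeds the optimal rate $(\log n)^{-r/\beta}$ of Fan (1991b) only by a factor that may grow arbitrarily slowly.

## 5 Proofs of Main Results

Put $\omega=1/h$, $\varepsilon=h^{\beta-1}$ and $T_n=(\gamma\log n/2)^{1/\beta}$. Define

$$B=B(\omega)=\frac1\pi\int_0^\omega\frac{\phi_K(th)}{\phi_u(t)}dt,\qquad \rho(s)=\frac{\varepsilon}{\pi B}\,\frac{\phi_K(1-h\varepsilon s)}{\phi_u(\omega-\varepsilon s)}\,1\{0\le s\le\omega/\varepsilon\}.$$

Then $\rho$ is a probability density. For $t=\omega-\varepsilon s\ge0$ and $h\le1$ we have $s\le\omega^\beta-t^\beta\le\beta s$ and $1\le(1+\omega)/(1+t)\le1+s$. Hence (A1) and (A2) give

$$B\asymp\varepsilon(\varepsilon h)^a\omega^{-\beta_0}e^{\omega^\beta/\gamma},\qquad \rho(s)\le Ce^{-cs},\qquad \rho(s)\ge cs^a\ \text{ on }(0,1]. \tag{5.1}$$

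For a unit vector $v\in\mathbb R^k$, let $\sigma(v)=(v^\top\Sigma_nv)^{1/2}$ and

$$M_l(v,t)=\sum_{j=1}^kv_jx_j^le^{itx_j},\qquad p(s)=M_0(v,\omega-\varepsilon s),\qquad G(\xi)=\int p(s)e^{is\xi}\rho(s)ds .$$

From (1.2),

$$v^\top\mathbf H_i=B\,\mathrm{Re}\{e^{-i\omega Y_i}G(\varepsilon Y_i)\}. \tag{5.2}$$

The Taylor coefficients of $p$ at zero are $p_l=(-i\varepsilon)^lM_l(v,\omega)/l!=O(\varepsilon^l)$. We write

$$\|p\|=\sum_{l<k}|p_l|,\qquad \mu_l=\int s^lp(s)\rho(s)ds .$$

Each equation $\mu_l=0$ imposes two real linear conditions on $v$.

**Lemma 5.1.** *Under (A1) and (A2), the following hold for small $h$, uniformly in $v$.*

*(a) $\|p\|\ge c\varepsilon^{k-1}$ and $\sup|G|\le C\|p\|$. For $0\le j\le k$,*

$$\|p\|\le C\sum_{l<j}|\mu_l|+C\sum_{j\le l<k}|p_l|. \tag{5.3}$$

*(b) For $j<k$, $\sigma(v)\ge cB\varepsilon^j\sum_{l\le j}|\mu_l|$. Under (A5), $\varepsilon^j$ may be replaced by $\varepsilon^{\min(j,\tau/2)}$.*

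*(c) Suppose (A5) holds, $j\le m$ and $\mu_l=0$ for all $l<j$. Then $\|p\|\le C\varepsilon^j$ and $\sigma(v)\le CB\|p\|\varepsilon^{\min(j,\tau/2)}$.*

**Proof:** (a) The Vandermonde matrix $(x_j^l)$ is invertible, so $\sum_{l<k}|M_l|\ge c$. This gives the first bound. By Taylor's formula,

$$p(s)=\sum_{l<k}p_ls^l+O(\varepsilon^ks^k)=\sum_{l<k}p_ls^l+O(\varepsilon\|p\|s^k).$$

With (5.1), this bounds $|G|$ and $|\mu_0|,\ldots,|\mu_{k-1}|$ by $C\|p\|$. It also gives

$$\mu_l=\sum_{l'<k}p_{l'}\int s^{l+l'}\rho(s)ds+O(\varepsilon\|p\|).$$

By the lower bound on $\rho$, the matrix $(\int s^{l+l'}\rho)_{l,l'<j}$ has a bounded inverse. Solving for $p_0,\ldots,p_{j-1}$ and absorbing the remainder proves (5.3).

(b) Let $I$ be a compact interval. The Riemann-Lebesgue lemma gives

$$\inf_{z\in\mathbb R}\int_I\big[\mathrm{Re}\{e^{-i\lambda\xi}F(\xi)\}-z\big]^2d\xi\ \to\ \frac12\int_I|F|^2\qquad(\lambda\to\infty), \tag{5.4}$$

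uniformly for $F$ in a relatively compact subset of $C(I)$.

Since $\phi_u$ is integrable, $f_Y$ is continuous. Choose $I$ on which it is bounded away from zero. For $y\in I$,

$$G(\varepsilon y)=\sum_{l<k}\mu_l(i\varepsilon y)^l/l!+O(\varepsilon^k\|p\|).$$

Put $W=\sum_{l<k}\varepsilon^l|\mu_l|$. By (5.3) with $j=k$, the remainder is $O(\varepsilon W)$. Hence $G(\varepsilon y)/W$ is within $O(\varepsilon)$ of a compact set of nonzero polynomials. Now (5.2) and (5.4) give $\sigma(v)\ge cBW$, which proves the first claim.

In case (A5)(b), use instead the range $\xi=\varepsilon y\in[1,2]$, where $f_Y(y)dy\ge c\varepsilon^\tau d\xi$. Every sequence of pairs $(h,v)$ with $h\to0$ has a subsequence along which $p/\|p\|$ tends locally uniformly to a nonzero polynomial and $\rho$ tends weakly to a density satisfying the bounds in (5.1). Then $G/\|p\|$ tends locally uniformly to the Fourier transform of a nonzero, exponentially decaying function. This limit is analytic, so it vanishes on no interval. Thus (5.4) gives $\sigma(v)\ge cB\varepsilon^{\tau/2}\|p\|$, and the second claim follows.

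(c) The first bound follows from (5.3). The vanishing moments give $|G(\xi)|\le C\|p\|\min(1,|\xi|)^j$. Finally, (A5) gives $E\min(1,|\varepsilon Y|)^{2j}\le C\varepsilon^{\min(2j,\tau)}$. □

Applied to a single point, (a) and (b) show that $\delta_n\asymp B^2$.

The next lemma concerns resonances. For $2l+2$ distinct points, let $\Delta(t)$ be the determinant of the real linear map

$$v\mapsto\big(\mathrm{Re}\,M_j(v,t),\ \mathrm{Im}\,M_j(v,t)\big)_{j\le l}.$$

For the points $x_1,\ldots,x_{2m+1}$, let $D(t)$ be the determinant of

$$v\mapsto\Big(\sum_{j\le2m+1}b_jv_j,\ \big(\mathrm{Re}\,M_j(v,t),\ \mathrm{Im}\,M_j(v,t)\big)_{j<m}\Big).$$

**Lemma 5.2.** *Let $Q=\Delta$, or let $Q=D$ with $b_{m+1}\ne0$. As $\eta\to0$, the upper density of $\{t>0:|Q(t)|\le\eta\}$ and the upper logarithmic density of $\{n:|Q(T_n)|\le\eta\}$ both tend to zero.*

**Proof:** Replace real and imaginary parts by $M_j$ and $\overline{M_j}$, which multiplies the determinant by a nonzero constant. Laplace's expansion then writes $Q$ as a finite sum of exponentials with real frequencies.

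For $\Delta$, the largest frequency comes from exactly one term, in which the $l+1$ largest points carry $e^{itx}$ and the others carry $e^{-itx}$. Its coefficient is, up to sign, a product of two Vandermonde determinants. For $D$, the largest frequency comes only from the term in which the $m$ largest points carry $e^{itx}$ and the $m$ smallest carry $e^{-itx}$. Its coefficient is a nonzero multiple of $b_{m+1}$. So $Q\not\equiv0$ in both cases.

Translating $Q$ changes only the phases of its coefficients. Its translates therefore lie in a compact subset of $C[0,1]$ consisting of nonzero analytic functions. Each of these has a null zero set, so compactness gives

$$\sup_T\,\mathrm{Leb}\{t\in[T,T+1]:|Q(t)|\le\eta\}\to0\qquad(\eta\to0).$$

This proves the first assertion. For the second, $Q$ is uniformly continuous and $T_{n+1}-T_n\to0$. Hence

$$\sum_{n\le N}\frac{1\{|Q(T_n)|\le\eta\}}n\le C\int_0^{T_{N+1}}1\{|Q(t)|\le2\eta\}\,t^{\beta-1}dt+O(1).$$

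Since $T_N^\beta\asymp\log N$, the preceding display completes the argument. □

The following lemma is the usual convexity argument for empirical likelihood; compare Owen (1990) and Hjort, McKeague and Van Keilegom (2009).

**Lemma 5.3.** *Let $Z_{n1},\ldots,Z_{nn}$ be i.i.d. in $\mathbb R^k$, with mean zero and identity covariance, and bounded by a constant of order $o(\sqrt n)$. Let $S_n=n^{-1/2}\sum_iZ_{ni}$, and let $l^*(z)$ be the log empirical likelihood ratio for the mean value $z/\sqrt n$. Then $S_n\Longrightarrow_dN(0,I)$ and $l^*(z)=|z-S_n|^2+o_p(1)$ uniformly on compact sets. For $\chi>0$ and $\eta\in(0,1)$, with probability tending to one, $\{l^*\le\chi\}$ lies between the balls $\{|z-S_n|^2\le(1\pm\eta)\chi\}$.*

**Proof:** Lindeberg's condition holds. Also $n^{-1}\sum_iZ_{ni}Z_{ni}^\top\to I$ in probability, because $E|Z_{n1}|^4=o(n)$. By duality,

$$l^*(z)=\sup_\lambda\ 2\sum_{i=1}^n\log\{1+n^{-1/2}\lambda^\top(Z_{ni}-n^{-1/2}z)\}.$$

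The function being maximized is concave in $\lambda$. By Taylor's formula it equals $2\lambda^\top(S_n-z)-|\lambda|^2+o_p(1)$, uniformly on compact sets of $(\lambda,z)$. Concavity localizes the supremum and gives the expansion. The inclusions follow because $l^*$ is convex. □

**Proof of Theorem 1:** (i) By Lemma 5.1(a) and (b), $\sigma(v)\ge cB\varepsilon^{k-1}\|p\|>0$ and $|v^\top\mathbf H_i|\le CB\|p\|$. The vectors $Z_{ni}=\Sigma_n^{-1/2}(\mathbf H_i-\mathbf f_h)$ are therefore bounded by $C\varepsilon^{1-k}$.

Under (A6), (5.1) gives $\omega=O(T_n)$, so this bound is $o(\sqrt n)$. Lemma 5.3 and the affine invariance of empirical likelihood give the limit law and the inclusions. Since $\lambda_1\le C\delta_n$, the diameter tends to zero.

Conversely, the projection of $\mathcal R_n$ on the first coordinate is the one-point empirical likelihood interval with threshold $\chi_k^2(1-\alpha)$. For one point the standardized variables are bounded for every $h\to0$. By Lemma 5.3, this interval has length of exact order $\sqrt{\delta_n/n}$ in probability. So (A6) is necessary.

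(ii) The subspace on which $\mu_0=\cdots=\mu_{l-1}=0$ has codimension at most $2l\le j-1$. On it, Lemma 5.1(c) gives $\sigma(v)\le CB\varepsilon^{\nu_l}$. The upper bound follows from the Courant-Fischer theorem.

For the lower bound, take the first $j$ points and add an auxiliary point if $j$ is odd, so that there are $2l+2$ points. Suppose $|\Delta(\omega)|\ge\eta'>0$. Then $\sum_{l'\le l}|M_{l'}(v,\omega)|\ge c$, so $\|p\|\ge c\varepsilon^l$. Since $p_{l'}=O(\varepsilon^{l+1})$ for $l'>l$, (5.3) gives $\sum_{l'\le l}|\mu_{l'}|\ge c\varepsilon^l$. By Lemma 5.1(b),

$$\sigma(v)\ge cB\varepsilon^{\nu_l} \tag{5.5}$$

for every unit $v$ supported on the first $j$ coordinates. Hence $\lambda_j\ge cB^2\varepsilon^{2\nu_l}$, and Lemma 5.2 controls the exceptional set. □

Define the standardized bias

$$d_n=\sup_{|v|=1}\frac{\sqrt n\,|v^\top(\mathbf f_h-\mathbf f)|}{\sigma(v)}=\sqrt n\,|\Sigma_n^{-1/2}(\mathbf f_h-\mathbf f)|.$$

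Under (A6), the proof of Theorem 1(i) shows that, along any subsequence,

$$d_n\to0\ \text{ implies }\ \mathcal C_n\to1-\alpha,\qquad d_n\to\infty\ \text{ implies }\ \mathcal C_n\to0. \tag{5.6}$$

**Proof of Theorem 2:** If $h^{2r+1}\le\delta_n/n\le1$, then (5.1) gives $|\omega^\beta-T_n^\beta|\le C\log\omega$. Since $\beta>1$, along such $n$

$$|\omega-T_n|\le C\omega^{1-\beta}\log\omega\to0. \tag{5.7}$$

(i) If $\Lambda_n\to0$, then (5.7) applies for all large $n$. Use (5.5) with $j=k$. On the set $\{n:|\Delta(T_n)|>\eta\}$, relations (2.1) and (5.7) give $d_n^2\le C\Lambda_n\to0$. Apply (5.6), and let $\eta\to0$ using Lemma 5.2.

(ii) Along those $n$ for which $\delta_n/n<h^{2r+1}$, the coordinate $m+1$ alone gives $d_n\to\infty$. For the remaining $n$, (5.7) applies.

Choose a unit vector $v$ supported on the first $2m+1$ coordinates with $\mu_0=\cdots=\mu_{m-1}=0$. Lemma 5.1(c) gives $\sigma(v)\le CB\varepsilon^{\nu_m}$ and $\|p\|\le C\varepsilon^m$. In particular $M_l(v,\omega)=O(\varepsilon)$ for $l<m$. On the set $\{n:|D(T_n)|>\eta\}$, the map defining $D(\omega)$ has a bounded inverse, so $|v^\top b|\ge c$ for large $n$. Hence $d_n^2\ge c\Lambda_n\to\infty$ on this set. Again apply (5.6) and Lemma 5.2.

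Finally, suppose (2.2) holds and take $0<\theta<2r-2(\beta-1)\nu_m$. By (5.1) and the continuity of $B$, the equation $B^2=nh^\theta$ has solutions $h\to0$. They satisfy (A6) and $\Lambda_n\to0$. If (2.2) fails, then $\Lambda_n\ge n/\delta_n$ for $h\le1$. □

**Proof of Theorem 3:** We combine Theorem 1 with a perturbation of the type used by Fan (1991b). Mix $f_X$ with a small amount of the density proportional to $(1+x^2)^{-N}$, with $N$ large. This gives $f_0\in\mathcal F_{\eta/2}$ that still satisfies (A5) and has $f_0(x)\ge c(1+x^2)^{-N}$.

Since (2.2) fails, Theorem 1(ii) gives nonrandom unit vectors $v=v_n$ with $\sigma(v)\le C\sqrt{\delta_n}\,h^r$ under $f_0$. It follows that $\sigma(v)/\sqrt n=o(T_n^{-r})$. Indeed, this follows from (A6) when $\omega\ge T_n/2$, and otherwise (5.1) gives $\delta_n/n\le n^{-c}$. By Theorem 1(i), under $f_0$ the width of $\mathcal R_n-\hat b_n$ in the direction $v$ is $o_p(T_n^{-r})$.

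Choose $j=j_n$ with $|v_j|\ge k^{-1/2}$. Let $\psi$ be a real Schwartz function with $\psi(0)=1$ whose Fourier transform is supported in $1\le|t|\le2$. Put

$$g_n(x)=\lambda^{-r}\psi(\lambda(x-x_j)),\qquad\lambda=AT_n,$$

where $A$ is a large constant. Then $\int g_n=0$ and $|g_n|\le Cf_0$, and the first $r$ derivatives of $g_n$ are uniformly bounded. So $f_0+zg_n\in\mathcal F_\eta$ for $z$ in a fixed interval $[0,z_0]$. Moreover,

$$\sum_{l=1}^kv_lg_n(x_l)=\lambda^{-r}\{v_j+o(1)\}. \tag{5.8}$$

Let $f_u$ be the error density. Fourier inversion and (A1) give $\|g_n*f_u\|_\infty\le n^{-A^\beta/3}$ for large $n$. As $m\ge1$, (A5) and $|g_n|\le Cf_0$ give $\int_{|y|>R}|g_n*f_u|\le CR^{-\theta}$ for some $\theta>0$. Taking $R=n^{2/\theta}$ and $A$ large, we obtain $\|g_n*f_u\|_1=o(1/n)$. The laws of the sample under $f_0$ and under $f_0+zg_n$ are therefore $o(1)$ apart in total variation.

Fix $J$ distinct values of $z$. By (5.8), with $f_0$-probability tending to one, $\mathcal R_n-\hat b_n$ contains at most one of the $J$ corresponding target vectors. Their coverage probabilities thus add up to at most $1+o(1)$. Since $J$ is arbitrary, the result follows. □

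For Theorem 4 we need to know that almost all sets of points avoid deep resonances.

**Lemma 5.4.** *Let $k=2q$. For almost every $(x_1,\ldots,x_k)$ and every $C_0$, the inequalities*

$$|M_l(v,t)|\le C_0t^{-1}\quad(l<q),\qquad|M_q(v,t)|\le C_0t^{-2/5} \tag{5.9}$$

*have no solution with $|v|=1$ when $t$ is large enough.*

**Proof:** It suffices to fix $C_0$ and a compact box of vectors $x$ with separated coordinates. Let $E_T$ be the set of $x$ in the box for which (5.9) has a solution with $t\in[T,2T]$.

Let $(v,t)$ be such a solution. Since $\partial_tM_l=iM_{l+1}$, Taylor's formula shows that

$$|M_l(v',t')|\le CT^{-1}\quad(l<q),\qquad|M_q(v',t')|\le CT^{-2/5} \tag{5.10}$$

whenever $|t'-t|\le T^{-3/5}$ and $v'$ is within $1/T$ of the segment from $v$ to $2v$. These pairs $(v',t')$ have measure at least $cT^{-k+2/5}$.

Now fix $t'\in[T/2,3T]$. We bound the measure of the pairs $(x,v')$ that satisfy (5.10) with $1/2\le|v'|\le3$. Cut the box into $O(T^k)$ cells of side at most $\pi/t'$. In each cell, replace the factors $x_j^l$ by their values at a corner. This only changes the constants in (5.10).

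Use the complex variables $w_j=v_j'e^{it'x_j}$, for which $dv_j'\,dx_j=d^2w_j/(t'|w_j|)$. At least $q+1$ of the $|w_j|$ exceed a fixed positive constant. Otherwise the first $q$ inequalities in (5.10), through a Vandermonde system, would make all the $w_j$ small.

Integrate first over $q+1$ such variables. They are mapped to $(M_0,\ldots,M_q)$ by an affine map with bounded inverse, so this integral is $O(T^{-2q-4/5})$. The other integrals are bounded, because $1/|w|$ is locally integrable in the plane. The Jacobian factor $t'^{-k}$ cancels the number of cells. The total measure is therefore $O(T^{-k-4/5})$.

Integrating over $t'$ and applying Fubini's theorem gives

$$\mathrm{Leb}(E_T)\le C\,T\cdot T^{-k-4/5}\cdot T^{k-2/5}=CT^{-1/5}.$$

This is summable over $T=2,4,8,\ldots$, and the Borel-Cantelli lemma applies. □

**Proof of Theorem 4:** Here $\varepsilon=h$ and $B\asymp\omega^{-2a-1}e^{\omega^2/2}$. For (i), note that $k>r$ implies $2m\ge r$, and apply Theorem 2(ii) to a normal density centred at $x_{m+1}$. The other assertions take four steps.

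*Step 1: a sufficient condition.* Call a frequency $\omega$ *good* if

$$\sum_{l\le m}|\mu_l|\ge h^{r-m-1/5}\quad\text{for every unit }v.$$

This property does not involve $f_X$. By Lemma 5.1(b), at a good frequency $\sigma(v)\ge cBh^{r-1/5}$ for all unit $v$.

Suppose there is a constant $A$ such that, for all large $\omega$, one of $\omega$ and $\omega+A/\omega$ is good. Solve $B(\omega)^2=n\omega^{-1/5}$ with $\omega\to\infty$, and take for $1/h$ a good member of this pair. The shift changes $B$ by a bounded factor. Hence $\delta_n/n\asymp h^{1/5}$ and $d_n=O(h^{1/10})$. By (5.6), the points are coverable, and so is every subset of them.

*Step 2: almost all points.* By Step 1 and Fubini's theorem, it suffices to treat $k=r=2q$. Then $m=q-1$.

Suppose $\omega$ is not good. For some unit $v$ we have $\mu_l=O(h^{q+4/5})$ for all $l<q$. Let $U$ be the monic orthogonal polynomial of degree $q$ for $\rho$. By (5.1), its coefficients are real and bounded.

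The polynomial $\sum_{l\le q}p_ls^l-p_qU(s)$ has degree less than $q$, and its first $q$ moments under $\rho$ are $O(h^{q+4/5})$. Its coefficients are therefore of that order too. Let $s_0$ be the root of the linear polynomial $U^{(q-1)}$, so that $|s_0|\le A_0$ for a constant $A_0>0$. With $t=\omega-hs_0$,

$$(-ih)^lM_l(v,t)=p^{(l)}(s_0)=p_qU^{(l)}(s_0)+O(h^{q+4/5}),\qquad l<q.$$

The first term on the right is $O(h^q)$, and it vanishes for $l=q-1$. Hence

$$M_l(v,t)=O(h^{9/5}),\qquad l<q. \tag{5.11}$$

Suppose that $\omega+3A_0/\omega$ is not good either. Then (5.11) also holds for a pair $(v',t')$ with $|t-t'|\asymp h$.

Put $\pi_j=\prod_{j'\ne j}(x_j-x_{j'})$. For a polynomial $V$ of degree less than $k$, the sum $\sum_jV(x_j)/\pi_j$ is its coefficient of $x^{k-1}$. Choose $V$ with $V(x_j)=\pi_jv_je^{itx_j}$. Applying (5.11) for $l=0,1,\ldots,q-1$ in turn shows that the coefficients of $V$ of degree at least $q$ are $O(h^{9/5})$. Its coefficient of degree $q-1$ is then $M_q(v,t)+O(h^{9/5})$. The same is true of the polynomial $\tilde V$ associated with $(v',t')$.

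Discard the small coefficients and apply the summation formula to $V\overline{\tilde V}$ and $xV\overline{\tilde V}$. This gives

$$\sum_j\pi_jv_jv_j'e^{i(t-t')x_j}=O(h^{9/5}),$$

$$\sum_j\pi_jv_jv_j'x_je^{i(t-t')x_j}=M_q(v,t)\overline{M_q(v',t')}+O(h^{9/5}).$$

Take the imaginary part of the first relation and divide by $t-t'$. We obtain $\sum_j\pi_jv_jv_j'x_j=O(h^{4/5})$. The second relation then gives $|M_q(v,t)M_q(v',t')|=O(h^{4/5})$.

One of the two pairs therefore satisfies (5.9). By Lemma 5.4, for almost all points this is impossible when $\omega$ is large. Step 1 now proves (ii).

*Step 3: equally spaced points, sufficiency.* After a translation, $x_j=(j-1)d$. The inequality $k\le\lceil2r/3\rceil$ is equivalent to $k-1+m<r$.

Let $\omega_0$ be a multiple of $\pi/d$ nearest to $\omega$. Put $\theta=\omega_0-\omega$ and $R(s)=M_0(v,\omega+\theta s)$. Then

$$R(2-s)=\overline{R(s)},\qquad \frac{|R^{(l)}(0)|}{l!}=\Big(\frac{|\theta|}h\Big)^l|p_l|,\qquad\prod_{j=1}^k\Big(\frac d{ds}-i\theta x_j\Big)R=0. \tag{5.12}$$

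For $|\theta|\le\pi/(2d)$, no nonzero solution of this differential equation has zeros of order $m+1$ at both $0$ and $2$. Indeed, $2m+2\ge k$, and a solution is a polynomial of degree less than $k$ in $s$ if $\theta=0$, or in $e^{i\theta ds}$ otherwise. In the latter case $e^{2i\theta d}\ne1$.

By compactness and the symmetry in (5.12), it follows that

$$\sum_{l<k}|R^{(l)}(0)|\le C\sum_{l\le m}|R^{(l)}(0)|.$$

If $|\theta|\ge A_1h$ with $A_1\ge1$, this gives $|p_l|\le CA_1^{-1}\|p\|$ for $m<l<k$. For $A_1$ large, (5.3) with $j=m+1$ then yields

$$\sum_{l\le m}|\mu_l|\ge c\|p\|\ge ch^{k-1}.$$

When $k-1+m<r$, such a frequency is good for small $h$. For large $\omega$, one of $\omega$ and $\omega+3A_1/\omega$ is at least $A_1/\omega$ away from every multiple of $\pi/d$. So Step 1 applies.

*Step 4: equally spaced points, necessity.* Suppose $k-1+m\ge r$. Let $v^*$ be a unit vector with $\sum_jv_j^*x_j^l=0$ for $l<k-1$. It is unique up to sign and $v_1^*\ne0$. Take for $f_X$ a normal density centred at $x_1$, with variance so small that $b^\top v^*\ne0$.

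Consider the sample sizes $n=\lceil B(\omega_0)^2\rceil$, where $\omega_0\to\infty$ through the multiples of $2\pi/d$. Take any bandwidth satisfying (A6), and put $\theta=\omega_0-\omega$. Since $B(\omega)/B(\omega_0)\to0$, we have $\theta>0$ eventually.

Along a subsequence on which $\theta$ is bounded away from zero, $\sqrt{\delta_n/n}\le Ce^{-c\omega}=o(h^r)$. As $b\ne0$, this gives $d_n\to\infty$. It remains to treat $\theta\to0$. In this case

$$L=\theta/h\to\infty,\qquad\sqrt{\delta_n/n}\asymp e^{-L}.$$

Choose a unit $v$ with $\mu_0=\cdots=\mu_{m-1}=0$ and, if $k$ is even, also $\sum_jv_j=0$. These are $k-1$ real conditions. Let $R$ be as in (5.12), and put $\|R\|=\sum_{l<k}L^l|p_l|$. By (5.3) with $j=m$, $\|p\|\le CL^{-m}\|R\|$. Hence $R^{(l)}(0)=o(\|R\|)$ for $l<m$.

By (5.12), every subsequential limit of $R/\|R\|$ is a nonzero polynomial of degree less than $k$, with zeros of order $m$ at $0$ and $2$. If $k$ is even, it also vanishes at $1$, because $R(1)=\sum_jv_j$. Its degree is therefore exactly $k-1$. Consequently

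$$\|p\|\le\|R\|\le C|R^{(k-1)}(0)|\le C\theta^{k-1}.$$

It follows that $M_l(v,\omega)\to0$ for $l<k-1$. Since $e^{i\omega x_j}\to1$, the only limit points of $v$ are $\pm v^*$. So $|b^\top v|$ stays away from zero. On the other hand, Lemma 5.1(c) gives

$$\frac{\sigma(v)}{\sqrt n}\le Ce^{-L}\theta^{k-1}h^m=Ce^{-L}L^{k-1}h^{k-1+m}=o(h^r).$$

Thus $d_n\to\infty$ along these sample sizes, and (5.6) gives $\liminf\mathcal C_n=0$. □

**Proof of Theorem 5:** Define $\tilde B$ and $\tilde\rho$ like $B$ and $\rho$, with the ridged denominator and with $\varepsilon$ replaced by $1$. The ratio $\phi_u(\omega-1)/\phi_u(\omega-\max\{s,1\})$ equals one for $0\le s\le1$. By (A1), it is at most $Ce^{-cs}$ for $1\le s\le\omega$. Hence $\tilde B\asymp h^a/\phi_u(\omega-1)$, and $\tilde\rho$ satisfies the two bounds on $\rho$ in (5.1).

Representation (5.2) holds with $\varepsilon=1$ and $p(s)=\sum_jv_je^{i\omega x_j}e^{-isx_j}$. Every subsequential limit of $p$ is a nonzero exponential sum, because its coefficient vector has unit length. As in the proof of Lemma 5.1(b), every subsequential limit of $G$ is then a nonzero analytic function. Applying (5.4) on an interval where $f_Y$ is bounded below gives $v^\top\tilde\Sigma_nv\ge c\tilde B^2$. The reverse inequality follows from $|\tilde H_{ni}|\le\tilde B$. All eigenvalues are therefore of order $\tilde B^2\asymp\tilde\delta_n$. The standardized summands are bounded, so Lemma 5.3 applies.

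The ridge acts only on $\omega-1\le|t|\le\omega$. There $\phi_K(th)\le Ch^a$ and $\phi_u(t)/\phi_u(\omega-1)\le C$. Hence

$$|E\tilde H_{n1}(x)-EH_{n1}(x)|\le Ch^a\le Ch^r.$$

By (2.1), the squared standardized bias is $O(nh^{2r}/\tilde\delta_n)$. The coverage statement follows as in (5.6), and the diameter is $O_p(\tilde B/\sqrt n)$.

Finally, choose $h\to0$ so that $\tilde B=\sqrt n\,L_n(\log n)^{-r/\beta}$. Then $\omega\ge\{1+o(1)\}T_n$. Therefore $nh^{2r}/\tilde\delta_n=O(L_n^{-2})\to0$, and the diameter has the stated order. □
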